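# Finding Disjoint Bipartite-Like Clusters in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipartite-like cluster of a directed graph is a pair of disjoint vertex sets $A,B$ such that most edges leaving $A$ enter $B$, and most edges entering $B$ leave $A$. Its flow ratio measures the fraction of exceptions. Das, De and Sun studied how to preserve $k$ vertex-disjoint clusters of this kind under sparsification, and we show how to find them.

Given $\beta\le 1/2$ and a weighted digraph with $n$ vertices, $m$ edges and $k$ disjoint clusters of flow ratio at most $\beta$, our randomised algorithm returns exactly $k$ disjoint clusters of flow ratio $O(\sqrt{\beta\log(k/\beta)})$ in time $O(m)+(k/\beta)^{O(k)}\cdot\widetilde O(n)$. A slower variant achieves flow ratio $O(\beta\sqrt{\log n\log(k/\beta)})$. The first guarantee is optimal up to a constant factor under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The exponent $O(k)$ is optimal under the randomised Exponential Time Hypothesis.

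## 1 Introduction

In networks of migration or trade, an informative pattern is often a group of vertices that sends nearly all of its edges to a second group (Cucuringu et al., 2020; Laenen and Sun, 2020; Macgregor and Sun, 2021). For undirected graphs, the top eigenvalues of the normalised Laplacian indicate how many disjoint bipartite-like clusters there are (Trevisan, 2012; Liu, 2015). Das, De and Sun (2025) introduced the $k$-way directed dual Cheeger constant to describe such clusters in digraphs, and designed a sparsifier for it. They also pointed out that no directed counterpart of the spectral theory was available. This leaves open whether the $k$ clusters can be computed, and how accurately.

**Our Results.** Let $\vec G=(V,E,w)$ be a weighted digraph with $n$ vertices, none isolated, and $m$ edges. A *cluster* is a pair of disjoint sets $A,B\subseteq V$ with $\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)>0$. Its *flow ratio* is
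$$\mathrm{fr}(A,B)\triangleq 1-\frac{2w(A,B)}{\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)},$$
where $w(A,B)$ is the weight of the edges from $A$ to $B$, and the volumes are sums of out-degrees and in-degrees. We call $k$ clusters *disjoint* if their $2k$ sets are pairwise disjoint, and define
$$\beta_k(\vec G)\triangleq\min_{\text{disjoint }(A_1,B_1),\dots,(A_k,B_k)}\ \max_{1\le i\le k}\mathrm{fr}(A_i,B_i).$$
The $k$-way directed dual Cheeger constant is $\bar\rho_{\vec G}(k)=1-\beta_k(\vec G)$. Our main result is a Cheeger-type algorithm for this quantity.

**Theorem 1 (Cheeger-type guarantee).** *There is a randomised algorithm that, given $\vec G$, $k$ and $\beta\in(0,1/2]$ with $\beta_k(\vec G)\le\beta$, finds with high probability $k$ disjoint clusters of flow ratio $O(\sqrt{\beta\log(k/\beta)})$. It runs in time $O(m)+(k/\beta)^{O(k)}\cdot\widetilde O(n)$.*

Here $\widetilde O$ hides a fixed power of $\log n$. The running time is therefore nearly linear when $k$ is constant and $\beta\ge 1/\mathrm{poly}\log n$. With a degree oracle, the algorithm reads the edges once and stores $O(n\log n/\beta)$ of them. Our second result is stronger when $\beta$ is very small.

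**Theorem 2 (Approximation ratio).** *Under the same assumptions, one can find with high probability $k$ disjoint clusters of flow ratio $O(\beta\sqrt{\log n\log(k/\beta)})$ in time $(k/\beta)^{O(k)}\cdot\mathrm{poly}(n)$. For unweighted digraphs, this gives a randomised $O(\log n)$-approximation of $\beta_k$ in time $n^{O(k)}$.*

Thirdly, we prove lower bounds that match Theorem 1.

**Theorem 3 (Lower bounds).** *Deciding whether $\beta_k(\vec G)=0$ is NP-hard when $k$ is part of the input. Under the randomised Exponential Time Hypothesis (ETH), the exponent $O(k)$ in Theorems 1 and 2 cannot be replaced by $o(k)$. Under the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the flow ratio in Theorem 1 is optimal for polynomial-time algorithms, up to an absolute constant, for all fixed $k$ and sufficiently small $\beta$ with $\beta\log(k/\beta)\le1$.*

We make three remarks on these results.

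1. The algorithms return exactly $k$ clusters. They assume nothing about spectral gaps, degrees or the sizes of the clusters.
2. Theorem 3 explains why the directed inequality was missing. Unless $\mathrm P=\mathrm{NP}$, no quantity whose vanishing can be tested in polynomial time, such as an eigenvalue, is zero exactly when $\beta_k$ is.
3. Under the assumptions of Theorem 3, even one directed cluster is harder to find than an undirected one, for which Trevisan's algorithm achieves $O(\sqrt\beta)$.

The contribution is theoretical, and we have not optimised the constants.

The main obstacle is that a convex relaxation describes one cluster, so rounding it $k$ times may return the same cluster each time. We show that such a failure produces a quadratic inequality violated by the current solution. Any true cluster that also violates this inequality contains almost all of the rounded function, which we call a *seed*. A no-regret algorithm then gives a dichotomy. Either the rounding succeeds, or we obtain a list whose random member is a seed for any given cluster of flow ratio at most $\beta$ with probability $\Omega(\beta/k^2)$, independently of $n$. Once every cluster has a seed, a convex program enforces disjointness.

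**Related Work.** The closest algorithm is due to Macgregor and Sun (2021). It finds one cluster of flow ratio $O(\beta^{1/3}\sqrt{\log n})$ and, unlike ours, is local. We know of no earlier worst-case approximation guarantee for $\beta_k$ in general digraphs with $k\ge2$. Ruotolo and Vadhan (2025) prove higher-order Cheeger inequalities for the singular values of Eulerian digraphs. Their pairs of sets may overlap, and they show by example that overlap changes the problem.

For undirected graphs, Li (2026) proves the sharp bound $O(\sqrt{\lambda_k\log(k+1)})$ for $k$ disjoint sets, improving on Lee et al. (2014) and Louis et al. (2012). Louis and Makarychev (2014) obtain an $O_\varepsilon(\sqrt{\log n\log k})$-approximation with $(1-\varepsilon)k$ sets, and Soma et al. (2025) approximate the undirected bipartiteness ratio within $O(\log n)$. Applying such results to the semi-double cover of a digraph does not give sets that are disjoint in the digraph.

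We use several known tools. Gaussian rounding and orthogonal separators come from Chlamtáč et al. (2006), Raghavendra, Steurer and Tetali (2010) and Bansal et al. (2014). Turning a failed rounding into a cutting plane is the round-or-cut method of Carr et al. (2000). We also use matrix multiplicative weights (Arora and Kale, 2016), online gradient descent (Zinkevich, 2003), and the degree-based sampling of Sun and Zanetti (2019) and Das et al. (2025). Oveis Gharan and Trevisan (2014) prove a dichotomy in a similar spirit, between many sparse cuts and a partition into expanders. Our new ingredients are the test (3.1), the list of seeds it generates, and the use of these seeds to obtain exact disjointness.

## 2 Preliminaries

Running times are expectations in the real-arithmetic model. In Section 4 we treat linear and semidefinite programs as exactly solvable in polynomial time, as is customary.

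**Functions on graphs.** Let $H=(U,E_H,w)$ be an undirected graph with $N$ vertices, no loops and positive degrees $d(u)$. We write $\partial S=w(S,U\setminus S)$ and $\phi(S)=\partial S/\mathrm{vol}(S)$. For $g:U\to\mathbb R$ and $F:U\to\mathbb R^r$, define
$$\langle g,F\rangle=\sum_u d(u)g(u)F(u),\qquad \|F\|^2=\sum_u d(u)|F(u)|^2,$$
$$\mathcal E(F)=\sum_{\{u,v\}\in E_H}w(u,v)\,|F(u)-F(v)|^2 .$$
Then $\mathcal E(F)\le2\|F\|^2$, and the unit vector $f_C=\mathbf 1_C/\|\mathbf 1_C\|$ satisfies $\mathcal E(f_C)=\phi(C)$.

We identify a quadratic form with its symmetric matrix in the orthonormal basis $\{\mathbf 1_u/\sqrt{d(u)}\}$. We evaluate it on a vector-valued map by summing over coordinates. The following standard lemma is the coarea formula applied to $y$ and to $y^2$.

**Lemma 4 (Sweep).** *Every non-zero $y:U\to\mathbb R_{\ge0}$ has a non-empty level set $\{y>s\}$, with $s\ge0$, of conductance at most*
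$$\min\left\{\frac{\sum_{\{u,v\}}w(u,v)|y(u)-y(v)|}{\sum_u d(u)y(u)},\ \frac{\sqrt{2\mathcal E(y)}}{\|y\|}\right\}.$$

**Semi-double cover and packings.** Suppose that $U$ is partitioned into *fibres* of size at most $\ell$. A set is *simple* if it meets every fibre at most once. A *$k$-packing* consists of $k$ disjoint non-empty sets whose union is simple. Its *value* is the largest of their conductances.

The semi-double cover of $\vec G$ has vertices $v_1,v_2$ for each $v\in V$, and an edge $\{u_1,v_2\}$ of weight $w(u,v)$ for each edge $(u,v)$. We delete its isolated vertices and put $v_1,v_2$ in one fibre. A cluster $(A,B)$ corresponds to the simple set $C=\{v_1:v\in A\}\cup\{v_2:v\in B\}$, and
$$\phi(C)=\frac{\mathrm{vol}(C)-2w(A,B)}{\mathrm{vol}(C)}=\mathrm{fr}(A,B).$$
Hence $k$ disjoint clusters correspond to a $k$-packing with $\ell=2$. We allow any $\ell$, which also covers chains $S_1\to\dots\to S_\ell$ through the cover on $V\times[\ell]$ with edges $\{(u,j),(v,j+1)\}$.

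Write $u\approx v$ if $u,v$ are distinct vertices of the same fibre. Summing over ordered pairs, define the operator $J$ and the quantity $\kappa$ by
$$\langle f,Jg\rangle=\sum_{u\approx v}\sqrt{d(u)d(v)}\,f(u)g(v),\qquad \kappa(F)=\sum_{u\approx v}\sqrt{d(u)d(v)}\,|F(u)\cdot F(v)|.$$
The matrix of $J$ is the adjacency matrix of a disjoint union of cliques, so $\|J\|\le\ell$ and $\|I+J\|\le\ell$.

**Parameters.** In Sections 3 and 4 we fix $\beta\in(0,1/2]$ and set
$$\varepsilon=\frac1{128},\qquad\tau=\frac{\beta}{400k^2\ell},\qquad\eta=\frac{\varepsilon\tau}{64\ell}.$$

## 3 Proof of Theorem 1

This section proves the following statement, whose case $\ell=2$ gives Theorem 1.

**Theorem 5 (Formal Statement of Theorem 1).** *Let $H$ have $N$ vertices, $m$ edges and fibres of size at most $\ell$. Given $k$ and $\beta\in(0,1/2]$ such that $H$ has a $k$-packing of value at most $\beta$, one can find with high probability a $k$-packing of value $O(\sqrt{\beta\log(k\ell/\beta)})$ in time $O(m)+(k\ell/\beta)^{O(k)}\cdot\widetilde O(N)$.*

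**Algorithm.** The algorithm has three steps.

1. Sparsify $H$ by degree-based sampling.
2. Generate a sequence of vector solutions and try to round each one. Stop if a rounding gives a packing, and otherwise record the seed that it produces.
3. Repeatedly draw $k$ recorded seeds, and try to turn them into a packing by convex optimisation.

**Sparsification.** The first step relies on a routine consequence of the matrix Chernoff bound, proved in Appendix B.

**Lemma 6.** *For a sufficiently large constant $c$, keep each edge $e=\{u,v\}$ independently with probability*
$$p_e=\min\left\{1,\ \frac{c\ln N}{\beta}\,w(e)\left(\frac1{d(u)}+\frac1{d(v)}\right)\right\},$$
*and give it weight $w(e)/p_e$. With high probability the resulting graph has positive degrees and $O(N\log N/\beta)$ edges, and its conductance $\phi'$ satisfies $\phi'(S)\le3\phi(S)+\beta$ and $\phi(S)\le3\phi'(S)+\beta$ for every non-empty $S$.*

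**Localisers.** We next list the properties that we need from a rounding scheme.

**Definition 7.** Let $\|F\|=1$ and $\Lambda\ge\beta$. Consider a random pair $(\chi,g)$ with $\chi:U\to[0,1]$, $g\ge0$, $\|g\|=1$ and $M\triangleq\|\chi F\|^2>0$. It is a *$\Lambda$-localiser* of $F$ if

- (L1) $\mathbf E\big[\mathcal E(g)+\mathcal E(\chi F)/M\big]\le\Lambda/8$;
- (L2) $\mathbf E\langle g,Jg\rangle\le3\tau$;
- (L3) $\mathbf P\big[M>\tau\text{ and }|\langle g,\chi F\rangle|^2<(1-\varepsilon)M\big]\le1/8$;
- (L4) $\big\|\mathbf E[g\,\mathbf 1_{M\le\tau}]\big\|\le5\sqrt\tau$.

Condition (L3) says that a sample with large $M$ usually consists of nearly parallel vectors. Condition (L4) says that independent samples with small $M$ barely overlap. Appendix B constructs a localiser from a Gaussian projection.

**Lemma 8.** *If $\|F\|=1$, $\mathcal E(F)\le2\beta$ and $\kappa(F)\le\tau$, then $F:U\to\mathbb R^r$ has a $\Lambda$-localiser, where $\Lambda=O(\beta\log(k\ell/\beta))$ does not depend on $F$. It can be sampled in time $Nr\cdot\mathrm{poly}(k\ell/\beta)$.*

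**Rounding or cutting.** To a pair $(\chi,g)$ we associate the quadratic form
$$Q_{\chi,g}(f)\triangleq\langle g,\chi f\rangle^2-(1-3\varepsilon)\|\chi f\|^2-\frac{\varepsilon}{\Lambda}\,\mathcal E(\chi f).\tag{3.1}$$

**Lemma 9.** *From an expected $O(k)$ samples of a $\Lambda$-localiser of $F$, one can obtain one of the following:*

- *(a) functions $y_1,\dots,y_k$ whose supports form a $k$-packing, such that each $y_i$ is a restriction of a sampled $g$ and $\mathcal E(y_i)\le12\Lambda\|y_i\|^2$;*
- *(b) a sample $(\chi,g)$ with $\mathcal E(g)\le\Lambda$ and $Q_{\chi,g}(F)\ge\varepsilon\tau$.*

*Proof.* Call a sample *regular* if $\mathcal E(g)+\mathcal E(\chi F)/M\le\Lambda$, $\langle g,Jg\rangle\le24\tau$, and the event in (L3) does not occur. By Markov's inequality, a sample is regular with probability at least $5/8$.

Draw $k$ independent regular samples $(\chi_i,g_i)$. If one of them has $M>\tau$, then for that sample
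$$Q_{\chi,g}(F)\ge(1-\varepsilon)M-(1-3\varepsilon)M-\varepsilon M\ge\varepsilon\tau,$$
which gives (b).

Let $\mathcal A$ be the event that all $k$ samples have $M\le\tau$, and define
$$\Omega_1=\sum_i\langle g_i,Jg_i\rangle,\qquad\Omega_2=\sum_{i\ne j}\langle g_i,(I+J)g_j\rangle.$$
Regularity gives $\Omega_1\le24k\tau\le\beta/2$. Since $g\ge0$, (L4) shows that $a=\mathbf E[g\mathbf 1_{M\le\tau}\mid\text{regular}]$ has norm at most $10\sqrt\tau$. By independence,
$$\mathbf E[\Omega_2\mathbf 1_{\mathcal A}]\le k^2\langle a,(I+J)a\rangle\le100k^2\ell\tau=\beta/4.$$
So with probability at least $1/2$, either (b) holds or $\Omega_1+\Omega_2\le\beta$. We repeat until one of these happens.

Suppose that $\Omega_1+\Omega_2\le\beta$. In each fibre, choose one pair $(j,v)$ maximising $d(v)g_j(v)^2$. Set $y_j(v)=g_j(v)$, and set $y_i(u)=0$ for all other pairs $(i,u)$ in that fibre. Each of these other pairs satisfies
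$$d(u)g_i(u)^2\le\sqrt{d(u)d(v)}\,g_i(u)g_j(v),$$
and the right-hand sides are distinct terms of $\Omega_1+\Omega_2$. Hence $\|g_i-y_i\|^2\le\beta$ for every $i$. It follows that $\|y_i\|^2\ge1/2$ and $\mathcal E(y_i)\le2\Lambda+4\beta\le6\Lambda$, which gives (a). ∎

We say that $(\chi,g)$ *seeds* a set $C$ if $Q_{\chi,g}(f_C)>0$. By Cauchy–Schwarz, we always have
$$Q_{\chi,g}(f_C)\le3\varepsilon.\tag{3.2}$$
If $(\chi,g)$ seeds $C$, then $h_0=\chi f_C$ is non-zero, non-negative and supported in $C$. Moreover, (3.1) and Cauchy–Schwarz give
$$\langle g,h_0\rangle^2>(1-3\varepsilon)\|h_0\|^2,\qquad\mathcal E(h_0)<3\Lambda\|h_0\|^2.\tag{3.3}$$
Thus $C$ supports a function of low energy that is close to $g$.

**Collecting seeds.** Call a form $Q$ *bounded* if the matrix $(|Q_{uv}|)$ has operator norm at most $1$. We use the following version of matrix multiplicative weights, proved in Appendix B.

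**Lemma 10.** *Let $\gamma\in(0,1)$ and $T=\lceil16\gamma^{-2}\ln N\rceil$. There is a randomised strategy that in each round $j\le T$ outputs $F_j:U\to\mathbb R^r$ with $\|F_j\|=1$, and then receives a bounded form $Q_j$ that may depend on $F_j$. With high probability, every unit function $f$ satisfies*
$$\frac1T\sum_jQ_j(f)\ge\frac1T\sum_jQ_j(F_j)-\gamma.$$
*Here $r=\mathrm{poly}(\gamma^{-1}\log N)$, and the time is $\mathrm{poly}(\gamma^{-1}\log N)$ times the cost of multiplying a vector by one $Q_j$.*

**Lemma 11 (Packing or seeds).** *Let $\Lambda$ be as in Lemma 8. In time $\mathrm{poly}(k\ell/\beta)\cdot\widetilde O(m)$, one can find with high probability one of the following:*

- *a $k$-packing of value $O(\sqrt\Lambda)$;*
- *a list of pairs $(\chi,g)$ with $\mathcal E(g)\le\Lambda$, such that every simple set $C$ with $\phi(C)\le\beta$ is seeded by at least a $\tau/6$ fraction of the list.*

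*Proof.* We respond to $F=F_j$ with a form $Q_j$ according to the first rule that applies.

1. If $\mathcal E(F)>2\beta$, let $Q_j(f)=\mathcal E(f)-\beta\|f\|^2$.
2. If $\kappa(F)>\tau$, let $Q_j(f)=\sum_{u\approx v}\mathrm{sgn}(F(u)\cdot F(v))\sqrt{d(u)d(v)}\,f(u)f(v)$.
3. Otherwise apply Lemmas 8 and 9. In case (a), sweep the $y_i$ by Lemma 4 and stop with a packing. In case (b), append $(\chi,g)$ to the list and let $Q_j=Q_{\chi,g}$.

In every case $Q_j(F_j)\ge\varepsilon\tau$. The entrywise absolute values of the three types of form have operator norms at most $3$, $\ell$ and $2+2\varepsilon/\Lambda$, respectively. So all of them are bounded after scaling by $\beta/(3\ell)$. Each can be multiplied by a vector in time $O(m+N\ell)$.

Apply Lemma 10 to the scaled forms with $\gamma=\beta\varepsilon\tau/(6\ell)$. Unless we stop with a packing, every unit $f$ satisfies
$$\frac1T\sum_jQ_j(f)\ge\frac{\varepsilon\tau}{2}.\tag{3.4}$$
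Take $f=f_C$, where $C$ is simple and $\phi(C)\le\beta$. Forms from the first two rules are non-positive at $f_C$, and forms from the third are at most $3\varepsilon$ by (3.2). Hence at least $\tau T/6$ rounds produce a pair that seeds $C$. The list has at most $T$ entries, which completes the proof. ∎

**From seeds to clusters.** Given the right seeds, disjointness costs only a constant factor.

**Lemma 12.** *Let $C_1,\dots,C_k$ be a $k$-packing. Suppose that $(\chi_i,g_i)$ seeds $C_i$ and $\mathcal E(g_i)\le\Lambda$ for each $i$. From $g_1,\dots,g_k$ alone, one can compute a $k$-packing of value at most $20\sqrt\Lambda$ in time $\mathrm{poly}(k\ell/\beta)\cdot\widetilde O(m)$.*

*Proof.* Let $\mathcal P$ be the convex set of tuples $(h_1,\dots,h_k)=(x_1g_1,\dots,x_kg_k)$ such that
$$x_i\ge0,\qquad\sum_{i}\sum_{u\in\mathcal F}x_i(u)\le1\quad\text{for every fibre }\mathcal F.\tag{3.5}$$
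We minimise over $\mathcal P$ the convex function
$$\Psi=\max_i\left\{\|g_i-h_i\|^2+\frac\varepsilon\Lambda\,\mathcal E(h_i)\right\}.$$

We first bound the minimum. Let $h_i^*$ be the orthogonal projection of $g_i$ onto the line spanned by $\chi_if_{C_i}$. It is non-negative and supported in $C_i$. By (3.3), $\|g_i-h_i^*\|^2\le3\varepsilon$ and $\mathcal E(h_i^*)\le3\Lambda$.

The pointwise minima $h_i=\min\{h_i^*,g_i\}$ form a point of $\mathcal P$, because the $C_i$ form a packing. They satisfy $\|g_i-h_i\|^2\le3\varepsilon$ and $\mathcal E(h_i)\le\mathcal E(h_i^*)+\mathcal E(g_i)\le4\Lambda$. Hence $\min\Psi\le7\varepsilon$.

The set $\mathcal P$ has diameter at most $\sqrt k$, and the subgradients of $\Psi$ on it have norm $O(1/\beta)$. Projection onto $\mathcal P$ splits into one weighted projection onto a simplex of dimension at most $k\ell$ per fibre, which is computed by sorting. So $O(k/\beta^2)$ steps of the projected subgradient method find a point with $\Psi\le8\varepsilon=1/16$.

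For this point, let $y_i=\max\{h_i-g_i/2,\,0\}$. Since $\|y_i-g_i/2\|\le\|h_i-g_i\|\le1/4$, we have $\|y_i\|\ge1/4$. Also,
$$\mathcal E(y_i)\le\mathcal E(h_i-g_i/2)\le\big(\sqrt{8\Lambda}+\sqrt\Lambda/2\big)^2\le12\Lambda.$$
If $y_i(u)>0$ then $x_i(u)>1/2$. By (3.5), this happens for at most one pair $(i,u)$ in each fibre. The supports of the $y_i$ therefore form a packing, and Lemma 4 finishes the proof. ∎

**Proof of Theorem 5.** If $\beta>1/8$, output $k$ singletons from distinct fibres, which have conductance $1$. Otherwise apply Lemma 6, and work in the sparsified graph with $4\beta$ in place of $\beta$. This graph has a $k$-packing $C_1,\dots,C_k$ of value at most $4\beta$.

Run Lemma 11. If it returns a list, draw $k$ independent uniform entries from it. With probability at least $(\tau/6)^k$, the $i$-th entry seeds $C_i$ for every $i$, and then Lemma 12 succeeds. We repeat this $O((6/\tau)^k\log N)$ times and keep the best packing found.

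With high probability its value is $O(\sqrt\Lambda)$ in the sparsified graph, and hence $O(\sqrt\Lambda+\beta)$ in $H$. The running time follows because the sparsified graph has $O(N\log N/\beta)$ edges. ∎

## 4 Proof of Theorem 2

To avoid the square root, we use a localiser whose samples are indicator functions.

**Theorem 13 (Formal Statement of Theorem 2).** *Under the assumptions of Theorem 5, one can find with high probability a $k$-packing of value $O(\beta\sqrt{\log N\log(k\ell/\beta)})$ in time $(k\ell/\beta)^{O(k)}\cdot\mathrm{poly}(N)$.*

**The relaxation.** Let $\mathcal K$ be the compact convex set of matrices $X_{uv}=\sqrt{d(u)d(v)}\,F(u)\cdot F(v)$, where $F$ satisfies the following conditions:

- $\|F\|=1$, $\mathcal E(F)\le\beta$ and $\kappa(F)=0$;
- $|x-z|^2\le|x-y|^2+|y-z|^2$ for all $x,y,z\in F(U)\cup\{0\}$.

It contains the matrix of $f_C$ for every simple $C$ with $\phi(C)\le\beta$. The next lemma is proved in Appendix C.

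**Lemma 14.** *Every such $F$ has a $\Lambda$-localiser, where $\Lambda=O(\beta\sqrt{\log N\log(k\ell/\beta)})$ does not depend on $F$. Its samples have the form $(\mathbf 1_S,f_S)$, and can be drawn in time $\mathrm{poly}(Nk\ell/\beta)$.*

**Collecting seeds.** Start from any $X_1\in\mathcal K$. In round $j$, apply Lemmas 14 and 9 to the vectors of $X_j$. In case (a), every $y_i$ is constant on its support, so the supports form a packing of value at most $12\Lambda$ and we stop.

In case (b), record the set $S$ and let $Q_j=Q_{\mathbf 1_S,f_S}$. Define $X_{j+1}$ as the Frobenius projection of $X_j-\lambda Q_j$ onto $\mathcal K$, where $\lambda=\varepsilon\tau/(2R^2)$ and $R=3\sqrt N/\beta\ge\|Q_j\|_{\rm F}$. For every $Y\in\mathcal K$,
$$\|X_{j+1}-Y\|_{\rm F}^2\le\|X_j-Y\|_{\rm F}^2-2\lambda\,\mathrm{tr}\big(Q_j(X_j-Y)\big)+\lambda^2R^2.$$
Sum this over $T=\lceil4/(\lambda\varepsilon\tau)\rceil$ rounds, using $\|X_1-Y\|_{\rm F}^2\le2$ and $\mathrm{tr}(Q_jX_j)\ge\varepsilon\tau$. We obtain $\frac1T\sum_j\mathrm{tr}(Q_jY)\ge\varepsilon\tau/2$.

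By (3.2), every simple $C$ with $\phi(C)\le\beta$ is therefore seeded by at least a $\tau/6$ fraction of the recorded sets. For such a set $S$, (3.3) gives
$$\mathrm{vol}(C\cap S)\ge\tfrac34\mathrm{vol}(S),\qquad\partial(C\cap S)\le3\Lambda\,\mathrm{vol}(S).\tag{4.1}$$

**Proof of Theorem 13.** Draw $S_1,\dots,S_k$ independently from the recorded sets. Consider the linear program that asks for functions $x_i$, supported in $S_i$, satisfying (3.5) and
$$\sum_ud(u)x_i(u)\ge\tfrac34\mathrm{vol}(S_i),\qquad\sum_{\{u,v\}}w(u,v)|x_i(u)-x_i(v)|\le3\Lambda\,\mathrm{vol}(S_i).$$
If $C_1,\dots,C_k$ is a packing of value at most $\beta$, then $x_i=\mathbf 1_{C_i\cap S_i}$ is feasible with probability at least $(\tau/6)^k$, by (4.1).

Given any feasible solution, let $y_i=\max\{x_i-1/2,0\}$. Then $\sum_ud(u)y_i(u)\ge\mathrm{vol}(S_i)/4$, and the supports of the $y_i$ form a packing. Lemma 4 gives a packing of value at most $12\Lambda$. Repeating $O((6/\tau)^k\log N)$ times proves the theorem. ∎

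For the last claim of Theorem 2, run the algorithm with $\beta=2^{-j}$ for $1\le j\le\lceil3\log_2n\rceil$, and keep the best result. In an unweighted digraph, every non-zero flow ratio is at least $1/(2m)$. So if $0<\beta_k\le1/2$, some run has $\beta_k\le\beta\le2\beta_k$. If $\beta_k=0$, the last run returns flow ratio $O(n^{-3}\log n)$, which must be zero for large $n$. If $\beta_k>1/2$, any packing is a $2$-approximation.

## 5 Proof of Theorem 3

Throughout this section, $h$ denotes an arbitrary computable function and logarithms are natural.

**Theorem 15 (Formal Statement of Theorem 3).**

1. *Deciding whether an unweighted digraph has $\beta_k=0$ is NP-hard when $k$ is part of the input. Under the randomised ETH, for no constant $a>0$ can a randomised algorithm, given $\beta\ge\beta_k$, find $k$ disjoint clusters of flow ratio $n^{O(1)}\beta^a$ in time $h(k)(n/\beta)^{o(k)}$.*
2. *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that the following holds for all fixed $k\ge1$ and $\beta\in(0,c]$ with $\beta\log(k/\beta)\le1$. No randomised polynomial-time algorithm, given a weighted digraph with $\beta_k\le\beta$, finds $k$ disjoint clusters of flow ratio at most $c\sqrt{\beta\log(k/\beta)}$.*

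**The running time.** Let $\Gamma$ be an instance of Independent Set. For each vertex $a$, create an edge $s_a\to t_a$. For each edge $e=\{a,b\}$, oriented arbitrarily, create a path $s_a\to z_e\to t_b$.

The semi-double cover has one connected component $K_a$ for each vertex $a$, and each $K_a$ is simple. Two components $K_a,K_b$ meet a common fibre exactly when $a$ and $b$ are adjacent. Sets of conductance zero are unions of components. Hence $\beta_k=0$ if and only if $\Gamma$ has an independent set of size $k$, which proves NP-hardness.

Now run the supposed algorithm with $\beta=n^{-C}$, for a large constant $C$. If $\beta_k=0$, its output has flow ratio below $1/(2m)$, and hence zero. This decides Independent Set in time $h(k)|V(\Gamma)|^{o(k)}$, contradicting the lower bound of Chen et al. (2006). Part 1 follows.

**The flow ratio.** We view a weighted graph $\Gamma$, possibly with loops, as a symmetric probability distribution $\omega$ on ordered pairs, with marginal $\mu$. Write $\Phi(S)=\omega(S,S^c)/\mu(S)$.

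SSEH (Raghavendra and Steurer, 2010) asserts that for every $\xi>0$ there is $\delta>0$ for which it is NP-hard to distinguish graphs with a set of measure $\delta$ and expansion at most $\xi$ from graphs in which all sets of measure $\delta$ have expansion at least $1-\xi$.

We use Theorem 3.5 of Raghavendra, Steurer and Tulsiani (2012), with their parameter $\varepsilon$ equal to $\beta/2$. Let $\Phi_\rho(x)=\mathbf P[Y<t\mid X\ge t]$, where $X,Y$ are $\rho$-correlated standard Gaussians and $\mathbf P[X\ge t]=x$.

**Lemma 16 (Raghavendra, Steurer and Tulsiani).** *Assume SSEH, and let $\beta>0$ be sufficiently small. For all $q\in\mathbb N$ and $\gamma>0$, it is NP-hard to distinguish the following cases.*

- *Yes: $\Gamma$ has $q$ disjoint sets, each of measure $1/q$ and expansion at most $\beta$.*
- *No: every non-empty $S$ satisfies $\Phi(S)\ge\Phi_{1-\beta/4}(\mu(S))-\gamma/\mu(S)$.*

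Given $\Gamma$, define a digraph $\vec G(\Gamma)$ on the vertices $s_a,t_a,z_{ab}$, where $a,b$ range over $V(\Gamma)$. It has the following edges:

- $s_a\to t_b$ of weight $\omega(a,b)$;
- an additional edge $s_a\to t_a$ of weight $\mu(a)$;
- $s_a\to z_{ab}$ and $z_{ab}\to t_b$, each of weight $\mu(a)\mu(b)$.

In its cover, $(s_a)_1$ and $(t_a)_2$ have degree $3\mu(a)$. The two copies of $z_{ab}$ are leaves attached to $(s_a)_1$ and $(t_b)_2$.

**Lemma 17.** *(i) If $\Gamma$ has $k$ disjoint non-empty sets of expansion at most $2\beta$ and total measure at most $\beta$, then $\beta_k(\vec G(\Gamma))\le\beta$.*

*(ii) From $k$ disjoint clusters of flow ratio at most $\psi\le1/10$ in $\vec G(\Gamma)$, one can compute a non-empty set $S$ with $\Phi(S)\le16\psi$ and $\mu(S)\le\min\{16\psi,1/k\}$.*

*Proof.* For (i), let $S_1,\dots,S_k$ be the sets and $W$ their union. Let $C_i$ contain $(s_a)_1$ and $(t_a)_2$ for all $a\in S_i$. Add the leaves attached to these vertices, except for copies of $z_{ab}$ with $a,b\in W$. The $C_i$ form a packing, and
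$$\phi(C_i)\le\frac{2\omega(S_i,S_i^c)+2\mu(S_i)\mu(W)}{6\mu(S_i)}\le\beta.$$

For (ii), let $C$ be one of the $k$ simple sets, and put $S=\{a:(s_a)_1\in C\}$ and $T=\{b:(t_b)_2\in C\}$. For $a\in S$ and $b\in T$, some copy of $z_{ab}$ lies outside $C$. Therefore
$$\partial C\ge\mu(S\triangle T)+\omega(S,T^c)+\mu(S)\mu(T).$$
This implies both $\omega(S,S^c)\le\partial C$ and $\mu(S)^2\le\partial C$.

A leaf in $C$ either has its neighbour in $C$ or contributes its degree to $\partial C$. Hence
$$\mathrm{vol}(C)\le4\mu(S)+4\mu(T)+\partial C\le8\mu(S)+5\,\partial C.$$
Since $\partial C\le\psi\,\mathrm{vol}(C)$, we obtain $\mathrm{vol}(C)\le16\mu(S)$ and $\partial C\le16\psi\mu(S)$. So $S$ is non-empty, and both $\Phi(S)$ and $\mu(S)$ are at most $16\psi$. The $k$ sets $S$ are disjoint, so one of them has measure at most $1/k$. ∎

**Proof of Part 2.** Suppose that such an algorithm exists, and set
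$$\psi=c\sqrt{\beta\log(k/\beta)},\qquad\sigma=(\beta/k)^{1/4},\qquad q=\lceil2k/\beta\rceil.$$
For small $c$ we have $\sigma\le1/20$ and $\min\{16\psi,1/k\}\le\sigma$. Indeed, $1/k\le\sigma$ if $k\ge\beta^{-1/3}$, and otherwise $16\psi\le\beta^{1/3}\le\sigma$.

The No case of Lemma 16 says nothing about tiny sets, so we accumulate several sets. Start with $R=\emptyset$. While $\mu(R)<\sigma$, form $\Gamma_R$ by deleting $R$, turning edges to $R$ into loops, and renormalising.

In the Yes case, at least $q/2\ge k$ of the promised sets retain half of their measure. In $\Gamma_R$, each of these has expansion at most $2\beta$ and measure at most $2/q\le\beta/k$. We may therefore run the algorithm on $\vec G(\Gamma_R)$, amplifying its success probability by repetition. By Lemma 17, we obtain a non-empty set $S$, disjoint from $R$, with
$$\mu(S)\le\sigma,\qquad\omega\big(S,(R\cup S)^c\big)\le16\psi\,\mu(S).$$
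Adding $S$ to $R$ maintains the inequality $\omega(R,R^c)\le16\psi\mu(R)$. After at most $|V(\Gamma)|$ iterations, we have $\sigma\le\mu(R)\le2\sigma$ and $\Phi(R)\le16\psi$.

In the No case, Lemma 18(iv) shows that every set with measure in $[\sigma,2\sigma]$ has expansion at least $c_1\sqrt{\beta\log(k/\beta)}-\gamma/\sigma$, for an absolute constant $c_1>0$. This exceeds $16\psi$ when $c\le c_1/32$ and $\gamma$ is small enough. Accepting exactly when the procedure finds such a set $R$ therefore distinguishes the two cases, a contradiction. ∎

## A Useful Inequalities

**Lemma 18 (Gaussian estimates).** *Let $\varphi$ be the standard Gaussian density and $P(t)=\int_t^\infty\varphi$.*

- *(i) If $s\ge t\ge0$, then $P(s)\le e^{-(s^2-t^2)/2}P(t)$.*
- *(ii) If $t\ge2$, then $P(t)\le5P(t+1/t)$.*
- *(iii) If $\theta$ is Lipschitz and $X,Y$ are $\rho$-correlated standard Gaussians, then $\mathbf E(\theta(X)-\theta(Y))^2\le2(1-\rho)\,\mathbf E\theta'(X)^2$.*
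- *(iv) If $x\le1/10$ and $\delta\in(0,1]$, then $\Phi_{1-\delta}(x)=\Omega(\min\{1,\sqrt{\delta\log(1/x)}\})$.*

*Proof.* Part (i) follows by shifting the variable of integration. Part (ii) follows from $\varphi(s)/(s+1/s)\le P(s)\le\varphi(s)/s$, which gives $P(t+1/t)\ge\frac23e^{-9/8}P(t)$. For (iii), expand $\theta$ in Hermite polynomials and use $1-\rho^j\le j(1-\rho)$.

For (iv), write $Y=(1-\delta)X+\sqrt{2\delta-\delta^2}\,Z$, with $Z$ independent of $X$. The threshold is $t=\Theta(\sqrt{\log(1/x)})$. If $t\le X<t+\sqrt\delta$ and $Z\le-1$, then $Y<t$. By (i), this event has probability at least $P(1)(1-e^{-t\sqrt\delta})$ conditional on $X\ge t$. ∎

**Lemma 19 (Matrix Chernoff bound; Tropp, 2012).** *Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbf EX_i=I$. Then $\frac12I\preceq\sum_iX_i\preceq\frac32I$ with probability at least $1-2Ne^{-1/(12R)}$.*

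**Lemma 20 (Arora and Kale, 2016).** *Let $Q_1,\dots,Q_T$ be symmetric $N\times N$ matrices of norm at most $1$, and let $\lambda\in(0,1]$. Let $X_j$ be $\exp(-\lambda\sum_{i<j}Q_i)$ scaled to have trace $1$. Then*
$$\sum_j\mathrm{tr}(Q_jX_j)\le\lambda_{\min}\Big(\sum_jQ_j\Big)+\lambda T+\frac{\ln N}{\lambda}.$$

## B Omitted Detail from Section 3

*Proof of Lemma 6.* This is the usual analysis of sampling by ridge leverage scores (see Cohen et al., 2016). Let $L,L'$ be the unnormalised Laplacians before and after sampling, and let $D$ be the original degree matrix.

Conjugate $L'+\beta D$ by $(L+\beta D)^{-1/2}$, so that its expectation becomes $I$. An edge with $p_e<1$ contributes a matrix of norm at most
$$\frac{w(e)}{p_e\beta}\left(\frac1{d(u)}+\frac1{d(v)}\right)=\frac1{c\ln N}.$$
The deterministic terms can be split into pieces that are equally small. By Lemma 19, with high probability,
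$$\tfrac12(L+\beta D)\preceq L'+\beta D\preceq\tfrac32(L+\beta D).$$
The scalar Chernoff bound shows that all degrees are preserved within a factor $1\pm\frac12$. Evaluating at $\mathbf 1_S$ gives both conductance bounds. Finally, $\sum_ep_e\le cN\ln N/\beta$, and the number of sampled edges is concentrated. ∎

*Proof of Lemma 8.* Write $F(u)=|F(u)|x_u$ with $x_u$ a unit vector, and let $\pi_u=d(u)|F(u)|^2$. Set
$$t=\sqrt{(8/\varepsilon)\ln(5/\eta)},\qquad\theta(a)=\min\{1,\max\{0,t(a-t)\}\}.$$
For a standard Gaussian vector $\xi$, define $\chi(u)=\theta(\xi\cdot x_u)$. Let $\mathbf E_0$ denote expectation over $\xi$, and let $p=\mathbf E_0\chi(u)^2$. By Lemma 18(ii), $P(t)\le5p$.

Since $\mathbf E_0M=p$, we may reweight the law of $\xi$ by the density $M/p$. Under this law, our localiser is $\chi$ together with $g=\chi|F|/\sqrt M$. To sample it, draw $\xi$ and accept with probability $M\le1$. This takes $1/p=\mathrm{poly}(k\ell/\beta)$ trials in expectation.

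Call $u,v$ *far* if $\rho=x_u\cdot x_v\le1-\varepsilon/2$. If $\chi(u)\chi(v)>0$, then $\xi\cdot(x_u+x_v)>2t$. Lemma 18(i) therefore gives, for far pairs,
$$\mathbf E_0[\chi(u)\chi(v)]\le P\big(t\sqrt{2/(1+\rho)}\big)\le e^{-\varepsilon t^2/8}P(t)\le\eta p.\tag{B.1}$$

*(L1).* Expanding the square gives
$$\mathbf E_0|\chi(u)F(u)-\chi(v)F(v)|^2=p|F(u)-F(v)|^2+F(u)\cdot F(v)\,\mathbf E_0(\chi(u)-\chi(v))^2.$$
By Lemma 18(iii), the last expectation is at most $5pt^2|x_u-x_v|^2$. Also,
$$|F(u)||F(v)||x_u-x_v|^2\le|F(u)-F(v)|^2.$$
Hence $\mathbf E[\mathcal E(\chi F)/M]\le6t^2\mathcal E(F)\le12t^2\beta$. The triangle inequality gives $\mathcal E(g)\le\mathcal E(\chi F)/M$, so (L1) holds with $\Lambda=192t^2\beta$.

*(L2).* We have
$$\mathbf E\langle g,Jg\rangle=\frac1p\sum_{u\approx v}\sqrt{\pi_u\pi_v}\,\mathbf E_0[\chi(u)\chi(v)].$$
Far pairs contribute at most $\eta\ell\le\tau$, by (B.1). The other pairs have $x_u\cdot x_v\ge1/2$ and $\mathbf E_0[\chi(u)\chi(v)]\le p$, so they contribute at most $2\kappa(F)\le2\tau$.

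*(L3).* Let $\nu(u)=d(u)g(u)^2$, and let $\zeta$ be the probability that two independent samples from $\nu$ are far. Then
$$|\langle g,\chi F\rangle|^2=M\Big|\sum_u\nu(u)x_u\Big|^2\ge M(1-\varepsilon/2-2\zeta).\tag{B.2}$$
The event in (L3) thus implies $M\zeta>\varepsilon\tau/4$. By (B.1),
$$\mathbf E[M\zeta]=\frac1p\sum_{u,v\text{ far}}\pi_u\pi_v\,\mathbf E_0[\chi(u)^2\chi(v)^2]\le\eta.$$
Markov's inequality bounds the probability of the event by $4\eta/(\varepsilon\tau)\le1/16$.

*(L4).* For every $u$,
$$\mathbf E[g(u)\mathbf 1_{M\le\tau}]=\frac{|F(u)|}p\,\mathbf E_0\big[\sqrt M\,\chi(u)\mathbf 1_{M\le\tau}\big]\le\frac{\sqrt\tau\,P(t)}{p}|F(u)|\le5\sqrt\tau\,|F(u)|.$$
Taking norms completes the proof. ∎

*Proof of Lemma 10.* Apply Lemma 20 with $\lambda=\gamma/4$. The average of $\mathrm{tr}(Q_jX_j)$ then exceeds the average of $Q_j(f)$ by at most $\gamma/2$. It remains to compute $F_j$ such that $|Q(F_j)-\mathrm{tr}(QX_j)|\le\gamma/2$ for all bounded $Q$ simultaneously.

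Put $\delta=\gamma/100$, and let $z_u$ be the rows of $X_j^{1/2}$. Take a fresh Gaussian projection $\Xi$ to $r=O(\delta^{-2}\log(NT))$ dimensions. By the Johnson–Lindenstrauss lemma, with high probability it changes every $z_u\cdot z_v$ by at most $\delta|z_u||z_v|$. The value of any bounded form then changes by at most $\delta\sum_{u,v}|Q_{uv}||z_u||z_v|\le\delta$.

Up to scaling, the projected vectors are the rows of $e^B\Xi$, where $B=-\frac\lambda2\sum_{i<j}Q_i$. A Taylor polynomial of degree $O(\|B\|+\log(1/\delta))$ computes this matrix with relative Frobenius error at most $\delta$. Scale the result to Frobenius norm $1$, and let $F_j(u)$ be its row $u$ divided by $\sqrt{d(u)}$. The total error is at most $6\delta\le\gamma/2$. The time bound follows from $\|B\|\le T$. ∎

## C Omitted Detail from Section 4

Call two vectors $x,y$ *far* if $|x-y|^2\ge\frac\varepsilon2\min\{|x|^2,|y|^2\}$. We use the orthogonal separators of Chlamtáč et al. (2006), in the form of Theorem 2.2 of Bansal et al. (2014).

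**Lemma 21 (Orthogonal separators).** *Take at most $N$ vectors of length at most $1$ that, together with $0$, satisfy the squared triangle inequalities. In time $\mathrm{poly}(N/\eta)$ one can sample a subset $S$ such that*

- *$\mathbf P[x\in S]=\alpha|x|^2$;*
- *$\mathbf P[x,y\in S]\le\eta\alpha\min\{|x|^2,|y|^2\}$ for far $x,y$;*
- *$\mathbf P[S\text{ separates }x,y]\le\alpha\Delta|x-y|^2$.*

*Here $\alpha\ge1/\mathrm{poly}(N/\eta)$ and $\Delta=O(\sqrt{\log N\log(1/\eta)})$.*

*Proof of Lemma 14.* Choose $s\in[0,1)$ uniformly. For each $b\in\{2^{j+s}:j\in\mathbb Z\}$, form the bucket $Z_b=\{u:b/2<|F(u)|^2\le b\}$. Apply Lemma 21 to the vectors $F(u)/\sqrt b$ of each non-empty bucket, obtaining a random set $S_b$ with scale $\alpha_b$. Define a measure on pairs $(b,S)$ by
$$\mathbf W[Y]=\mathbf E_s\sum_b\frac b{\alpha_b}\,\mathbf E\,Y(b,S_b).$$
For all $u$, and for all far pairs $u,v$, it satisfies
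$$\mathbf W[u\in S]=|F(u)|^2,\qquad\mathbf W[u,v\in S]\le\eta\min\{|F(u)|^2,|F(v)|^2\}.\tag{C.1}$$

Suppose that $a=|F(u)|^2\ge a'=|F(v)|^2$ and $a>0$. The probability that $v$ is not in the bucket of $u$ is at most $\min\{1,\log_2(a/a')\}\le2(a-a')/a$. The triangle inequalities give $a-a'\le|F(u)-F(v)|^2$. Hence
$$\mathbf W[S\text{ separates }u,v]\le(\Delta+4)|F(u)-F(v)|^2.\tag{C.2}$$

By (C.1), $\mathbf W[\mathrm{vol}(S)]=1$. We draw $(b,S)$ with density $\mathrm{vol}(S)$ relative to $\mathbf W$, and return $(\chi,g)=(\mathbf 1_S,f_S)$.

To sample from this law, choose $s$, and then choose $b$ with probability $\|\mathbf 1_{Z_b}F\|^2$. Draw copies of $S_b$ until one is accepted, accepting each with probability $\mathrm{vol}(S_b)/\mathrm{vol}(Z_b)$. Each trial succeeds with probability at least $\alpha_b/2$. Every sample satisfies $b\,\mathrm{vol}(S)/2\le M\le b\,\mathrm{vol}(S)$.

*(L1).* By (C.2), $\mathbf E\,\mathcal E(g)=\mathbf W[\partial S]\le(\Delta+4)\beta$. Moreover,
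$$\mathcal E(\chi F)\le b\,\partial S+\sum_{\{u,v\}\subseteq S}w(u,v)|F(u)-F(v)|^2.$$
Since $\mathbf W[\mathbf 1_{u\in S}/b]\le1$, we get $\mathbf E[\mathcal E(\chi F)/M]\le2(\Delta+4)\beta+2\beta$. So we may take $\Lambda=8(3\Delta+14)\beta$.

*(L2).* Vertices in the same fibre have orthogonal vectors, and are therefore far. By (C.1),
$$\mathbf E\langle g,Jg\rangle=\sum_{u\approx v}\sqrt{d(u)d(v)}\,\mathbf W[u,v\in S]\le\eta\ell\le\tau.$$

*(L3).* Draw $u,v\in S$ independently in proportion to degree, and let $\zeta$ be the probability that they are far. Squared distances within $S$ are at most $2b$, and at most $\varepsilon b/2$ for pairs that are not far. Therefore
$$|\langle g,\chi F\rangle|^2=M-\frac{\mathrm{vol}(S)}2\,\mathbf E_{u,v}|F(u)-F(v)|^2\ge M(1-\varepsilon/2-2\zeta).$$
For $v\in S$ we have $b\le2|F(v)|^2$, so (C.1) gives
$$\mathbf E[M\zeta]\le\sum_{u,v\text{ far}}d(u)d(v)\,\mathbf W[b\,\mathbf 1_{u,v\in S}]\le2\eta.$$
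As in the argument after (B.2), the event in (L3) has probability at most $8\eta/(\varepsilon\tau)\le1/8$.

*(L4).* If $u\in S$ and $M\le\tau$, then $\mathrm{vol}(S)\le2\tau/|F(u)|^2$. Hence
$$\mathbf E[g(u)\mathbf 1_{M\le\tau}]=\mathbf W\big[\sqrt{\mathrm{vol}(S)}\,\mathbf 1_{u\in S}\mathbf 1_{M\le\tau}\big]\le\sqrt{2\tau}\,|F(u)|.$$
Taking norms proves (L4). ∎
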